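\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}

\newcommand\id{\operatorname{id}}
\newcommand\inte{\operatorname{int}}
\newcommand\N{{\mathbb N}}
\newcommand\Z{{\mathbb Z}}
\newcommand\R{{\mathbb R}}
\newcommand\KL{\mathcal{KL}}
\newcommand\Ki{\mathcal K_\infty}
\newcommand\nrm[1]{\|#1\|_\infty}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Relaxed Small-Gain Conditions for Invertible ISS Systems:\\
Necessary up to Coordinates in the Plane,\\ but in No Higher Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-step small-gain conditions, which yield max-separable Lyapunov functions, are known to be necessary for exponential input-to-state stability (ISS) of discrete-time systems. We determine whether they are necessary for ISS when arbitrary continuous changes of coordinates are allowed. For continuous invertible systems the answer depends on the dimension. In the plane, every such ISS system is exponentially ISS in suitable coordinates, and one step suffices. In every dimension $n\geq3$ we construct smooth invertible ISS systems for which the conditions fail in all coordinates, for all decompositions into two or more subsystems and for all horizons. Among exponentially ISS systems in these dimensions, the least horizon over all coordinates takes every positive integer value. The obstruction is topological and concerns large states: in any dimension, every continuously differentiable ISS system is exponentially ISS on bounded sets in suitable coordinates. We also give an exact criterion for the conditions to hold with a given horizon and scalar subsystems, after a change of coordinates and the addition of finitely many deadbeat states.
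\end{abstract}

\begingroup
\small \textbf{Keywords:}
input-to-state stability, small-gain conditions, finite-step Lyapunov functions, changes of coordinates, topological obstructions
\endgroup

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

Small-gain theorems derive input-to-state stability (ISS) of an interconnection from estimates for its components \cite{JTP94,JW01}. In the Lyapunov formulation of \cite{DRW10} the outcome is a max-separable Lyapunov function, that is, a maximum of functions each of which depends on one subsystem only. For discrete-time systems, Geiselhart and Wirth \cite{GW16}, building on \cite{GLW15}, require the estimates only after a finite number $M$ of steps. This admits unstable subsystems, and they prove that the relaxed conditions are necessary for exponential ISS (expISS). Two questions remain. Is the method also complete for ISS, and how large does the horizon $M$ have to be?

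The converse theorem has since been extended to a class of non-exponential systems, defined by an inequality which makes a norm a finite-step Lyapunov function \cite[Theorem~11]{NGGRW18}, and to exponentially ISS infinite networks \cite{NMW20}. On the other hand, even stable monotone systems may lack separable Lyapunov functions in their given coordinates \cite{DIRR15}.

ISS does not depend on the coordinates, whereas separability and exponential decay do. It is therefore natural to ask both questions up to a homeomorphism of the state space, and there are good reasons to expect simple answers. In continuous time, Gr\"une, Sontag and Wirth \cite{GSW99} showed that every time-invariant ISS system of dimension $n\neq4,5$ becomes exponentially ISS, without overshoot, in suitable coordinates; see \cite{Jon24} for later developments. In discrete time, \cite[Lemma~3.4]{GW16} obtains by a change of coordinates the linear growth bound that expISS requires, and related equivalences between ISS and $\ell^p$-gain properties are given in \cite{TKD17}. Invertible stable maps without inputs are linearized by theorems going back to Ker\'ekj\'art\'o \cite{Ker34} and Husch \cite{Hus71}. All this suggests that every invertible ISS system satisfies the small-gain conditions in some coordinates, perhaps with $M=1$.

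We show that, for continuous dynamics, this is true in the plane and false in every higher dimension. For $n\geq3$ we construct smooth invertible ISS systems that have no max-separable finite-step ISS Lyapunov function in any coordinates. Their unforced dynamics is $x\mapsto x/2$, and for all inputs their solutions satisfy
\[
|x(k)|\leq C(|x(0)|)\,2^{-k}\,|x(0)|,
\]
where $C$ tends to infinity as slowly as we please. So the hypothesis in \cite{GW16} that $C$ is constant cannot be replaced by any growth condition on an unbounded $C$. The same construction with bounded $C$ gives expISS systems whose least horizon, over all coordinates and decompositions, is any prescribed integer. Hence the finite-step relaxation achieves something that no change of coordinates can. The examples also exclude Lyapunov functions that are semialgebraic in some coordinates, and they show that the theorem of \cite{GSW99} does not extend to time-periodic differential equations and time-periodic coordinates.

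It has been observed that a particular discrete-time Lyapunov function may have sublevel sets that are not balls \cite{ZAA22}. In our examples a complicated topology is forced on \emph{all} Lyapunov functions. The input moves the state inside thin regions that are interlocked like the rings of a chain. No solution passes from one ring to the next, so the system is stable. But a product set that contains one ring has to meet the next one, and so a large invariant product set cannot be bounded.

Two positive results hold in all dimensions. First, if the unforced map of a continuous ISS system is injective or $C^1$ near the origin, then the system is expISS on bounded sets in suitable coordinates. Secondly, after adding deadbeat states, the conditions hold with horizon $M$ and scalar subsystems in some coordinates if and only if ISS persists when the state is moved, every $M$ steps, along some fixed homotopy from the identity to zero. Our changes of coordinates may mix the subsystems. This strengthens the negative results, while the positive results are existence theorems and not compositional tests.

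The paper is organized as follows. Section~\ref{sec:prel} fixes the notation and Section~\ref{sec:prob} states the problem. The positive results are proved in Section~\ref{sec:converse}. Section~\ref{sec:obstruction} contains the main result, the obstruction in dimensions $n\geq3$. A continuous-time example follows in Section~\ref{sec:example}. Two auxiliary lemmas are proved in the appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prel}

\subsection{Notation and conventions}

We write $\N=\{0,1,\ldots\}$ and $\R_+=[0,\infty)$. The Euclidean norm is $|\cdot|$, the maximum norm is $|\cdot|_\infty$, and $\nrm u=\sup_k|u(k)|$ for a sequence $u$. The classes $\Ki$ and $\KL$ have their usual meaning. A function $V:\R^n\to\R_+$ is \emph{proper and positive definite} if there are $\alpha_1,\alpha_2\in\Ki$ with
\begin{equation}\label{eq:proper}
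\alpha_1(|x|)\leq V(x)\leq\alpha_2(|x|),\qquad x\in\R^n.
\end{equation}
Continuity of $V$ is not assumed unless stated.

A \emph{change of coordinates} is a homeomorphism $T$ of $\R^n$ with $T(0)=0$. For such a map, $|T(\cdot)|$ is proper and positive definite. By invariance of domain, every continuous bijection of $\R^n$ is a homeomorphism.

\subsection{Topological notions}

A \emph{cell} is an open subset of $\R^n$ that is homeomorphic to $\R^n$. A \emph{body} is a compact connected smooth $n$-dimensional submanifold of $\R^n$ with connected boundary. A subset $Z$ of a space $X$ is a \emph{retract} of $X$ if some continuous map $X\to Z$ fixes $Z$ pointwise. In that case $Z$ is also a retract of every set between $Z$ and $X$. It is \emph{contractible in} $X$ if the inclusion $Z\to X$ is homotopic to a constant map. Homology is singular, with rational coefficients. For van Kampen's theorem, the Mayer--Vietoris sequence and Alexander duality we refer to \cite{Hat02}.

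%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem statement}\label{sec:prob}

We study systems
\begin{equation}\label{eq:sys}
x(k+1)=G(x(k),u(k)),\qquad k\in\N,
\end{equation}
and denote by $x(k,\xi,u)$ the solution with initial state $\xi$ and bounded input $u$. The following assumption holds throughout.

\begin{assumption}
The map $G:\R^n\times\R^m\to\R^n$ is continuous.
\end{assumption}

The system is \emph{invertible} if every $G(\cdot,\mu)$ is a homeomorphism. It is \emph{ISS} if there are $\beta\in\KL$ and $\gamma\in\Ki$ such that
\begin{equation}\label{eq:ISS}
|x(k,\xi,u)|\leq\beta(|\xi|,k)+\gamma(\nrm u)
\end{equation}
for all $k,\xi,u$. It is \emph{expISS} if we can take $\beta(r,k)=C\kappa^kr$ with $C\geq1$ and $\kappa\in(0,1)$. A property holds \emph{in some coordinates} if it holds for the right-hand side $T(G(T^{-1}(x),\mu))$ for some change of coordinates $T$. ISS holds in all coordinates or in none.

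\begin{definition}\label{def:cert}
Let $M\geq1$. A proper and positive definite function $V$ is an \emph{$M$-step ISS Lyapunov function} if there are $\rho,\gamma\in\Ki$, with $\rho(r)<r$ for $r>0$, such that for all $\xi$ and $u$
\begin{equation}\label{eq:LF}
V(x(M,\xi,u))\leq\max\{\rho(V(\xi)),\gamma(\nrm u)\}.
\end{equation}
It is an \emph{$M$-step small-gain certificate} if, in addition,
\begin{equation}\label{eq:sep}
V(x_1,\ldots,x_N)=\max_i V_i(x_i)
\end{equation}
for a decomposition $\R^n=\R^{n_1}\times\cdots\times\R^{n_N}$ with $N\geq2$, $n_i\geq1$, and proper and positive definite $V_i$. The certificate is \emph{scalar} if all $n_i=1$. The system is \emph{$M$-contractive} if, for some $\gamma\in\Ki$ and all $\xi$ and $u$,
\begin{equation}\label{eq:contr}
|x(M,\xi,u)|\leq\max\{\tfrac12|\xi|,\gamma(\nrm u)\}.
\end{equation}
\end{definition}

\begin{remark}\label{rem:relation}
(i) Whenever one of the small-gain theorems \cite[Theorems~5.1 and~5.4]{GW16} or \cite[Theorem~10]{NGGRW18} proves ISS of an interconnection of at least two subsystems, it produces a certificate. The functions constructed in \cite{GW16} have the form \eqref{eq:sep} and satisfy
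\[
V(x(M,\xi,u))\leq\rho_0(V(\xi))+\sigma(\nrm u),\qquad \id-\rho_0\in\Ki.
\]
We may take $\sigma\in\Ki$. Distinguishing whether $2\sigma(\nrm u)\leq(\id-\rho_0)(V(\xi))$ or not, we get \eqref{eq:LF} with $\rho(r)=\frac12(r+\max_{[0,r]}\rho_0)$ and $\gamma=\sigma+(\id-\rho_0)^{-1}\circ2\sigma$.

(ii) Conversely, let the system be $M$-contractive. The change of coordinates $T(x)=|x|\,x/|x|_\infty$ satisfies $|T(x)|_\infty=|x|$. In the new coordinates, the functions $V_i(x_i)=|x_i|$ form a scalar $M$-step certificate, and \cite[Theorem~5.1]{GW16} applies with all internal gains equal to $\frac12\id$.

(iii) An expISS system is $M$-contractive for all large $M$. The factor $\frac12$ in \eqref{eq:contr} can be turned into any number in $(0,1)$, and conversely, by a change of coordinates $x\mapsto|x|^{a-1}x$ with $a>0$.
\end{remark}

For $n\geq2$ we call
\[
M^*(G):=\inf\{M\geq1:\ \text{\eqref{eq:sys} has an $M$-step small-gain certificate in some coordinates}\}
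\]
the \emph{intrinsic horizon}, with $\inf\emptyset=\infty$. The problem is to decide whether ISS implies $M^*(G)<\infty$, and which values $M^*(G)$ can take.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Converse Small-Gain Theorems up to Coordinates}\label{sec:converse}

This section uses two lemmas from the appendix. Lemma~\ref{lem:LF} provides a continuous ISS Lyapunov function with a prescribed linear decay rate. Lemma~\ref{lem:cells} provides coordinates in which a given nested sequence of cells is interlaced with the balls of radius $2^j$.

\subsection{Planar systems}

In the plane, the holes of a sublevel set can be filled without losing its invariance.

\begin{theorem}\label{theo:plane}
Let system \eqref{eq:sys} be ISS. Assume that $n=1$, or that $n=2$ and every $G(\cdot,\mu)$ is an open map. Then in some coordinates the system is $1$-contractive, and hence expISS. In particular, $M^*(G)=1$ for every invertible planar ISS system.
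\end{theorem}

\begin{proof}
By Lemma~\ref{lem:LF} there is a continuous $V$ satisfying \eqref{eq:proper} and
\[
V(G(\xi,\mu))\leq\max\{V(\xi)/16,\gamma(|\mu|)\}.
\]
For $j\in\Z$ let $O_j$ be the component of $\{V<2^j\}$ that contains the origin. It is open and bounded, and $\overline{O_j}\subset O_{j+1}$. The image under $G$ of $O_j\times\{\mu:\gamma(|\mu|)<2^{j-4}\}$ is connected, contains $G(0,0)=0$ and lies in $\{V<2^{j-4}\}$. Hence it lies in $O_{j-4}$.

For $n=1$ put $U_j=O_j$. For $n=2$ let $E_j$ be the unbounded component of the closed set $\R^2\setminus O_j$, and put $U_j=\R^2\setminus E_j$. Every component of $\R^2\setminus O_j$ is closed and has a nonempty boundary contained in $\overline{O_j}$. Thus $U_j$ is open and connected, and $\partial U_j\subset\overline{O_j}$. Its complement in the Riemann sphere is connected, so $U_j$ is a cell by the Riemann mapping theorem. In both dimensions we have $\overline{U_j}\subset U_{j+1}$ and
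\[
\{\alpha_2(|x|)<2^j\}\subset U_j\subset\{\alpha_1(|x|)<2^j\}.
\]

We claim that
\begin{equation}\label{eq:planeinv}
G(U_j,\mu)\subset U_{j-3}\qquad\text{if }\gamma(|\mu|)<2^{j-4}.
\end{equation}
For $n=1$ this has been shown. For $n=2$ the map $g=G(\cdot,\mu)$ is open and $\overline{U_j}$ is compact, so
\[
\partial\,g(U_j)\subset g(\partial U_j)\subset\overline{O_{j-4}}\subset O_{j-3}.
\]
The connected unbounded set $E_{j-3}$ therefore misses the boundary of the bounded set $g(U_j)$. Hence it misses $g(U_j)$, which proves \eqref{eq:planeinv}.

Lemma~\ref{lem:cells} gives a change of coordinates with $U_j\subset\{|T|<2^j\}\subset U_{j+1}$ for all $j$. For $(\xi,\mu)\neq(0,0)$ let $j$ be the least integer with $2^j>\max\{|T(\xi)|,8\gamma(|\mu|)\}$. Then $\xi\in U_{j+1}$, and \eqref{eq:planeinv} yields $G(\xi,\mu)\in U_{j-2}$. Consequently,
\[
|T(G(\xi,\mu))|<2^{j-2}\leq\max\{\tfrac12|T(\xi)|,4\gamma(|\mu|)\}.\qedhere
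\]
\end{proof}

\subsection{Bounded sets of initial states}

The next theorem holds in all dimensions and does not require invertibility. It shows that for differentiable systems an obstruction can only come from large states.

\begin{theorem}\label{theo:bounded}
Let system \eqref{eq:sys} be ISS, and let $f=G(\cdot,0)$ be injective or of class $C^1$ in a neighborhood of the origin.
\begin{enumerate}
\item[(a)] In some coordinates there is a $\kappa\in(0,1)$ such that, for every $R>0$ and suitable $C_R\geq1$, $\gamma_R\in\Ki$,
\begin{equation}\label{eq:semi}
|x(k,\xi,u)|\leq C_R\kappa^k|\xi|+\gamma_R(\nrm u)\qquad\text{for all $k$, $u$ and $|\xi|\leq R$}.
\end{equation}
\item[(b)] Suppose that, in addition, there are $C\geq1$, $\kappa\in(0,1)$, $c>0$ and $\gamma\in\Ki$ with
\begin{equation}\label{eq:practical}
|x(k,\xi,u)|\leq C\kappa^k|\xi|+\gamma(\nrm u)+c\qquad\text{for all }k,\xi,u.
\end{equation}
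Then the system is expISS in some coordinates. If $n\geq2$, then $M^*(G)<\infty$.
\end{enumerate}
\end{theorem}

The second step of the proof is a form of the classical reduction to a center manifold, see \cite{AG94} for noninvertible maps. We include the argument because it is short.

\begin{proof}
We first find coordinates in which the origin is locally exponentially stable for $f$.

\emph{Step 1: $f$ is injective near the origin.} This step uses only local asymptotic stability. Choose an open ball $B$ about the origin such that all orbits starting in $\overline B$ remain in an open set on which $f$ is injective, and converge to zero uniformly. Choose $L\geq1$ with $f^k(\overline B)\subset B$ for all $k\geq L$. For $j\geq0$ put $U_{-j}=f^{Lj}(B)$ and $U_j=2^jB$. By invariance of domain these sets are cells, and they satisfy the hypotheses of Lemma~\ref{lem:cells}. Let $T$ be given by that lemma.

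If $2^{-j-2}\leq|T(x)|<2^{-j-1}$ with $j\geq1$, then $x\in U_{-j}$. By the choice of $L$ we get $f^k(x)\in U_{-j+1-\lfloor k/L\rfloor}$ for all $k$. Hence
\[
|T(f^k(x))|\leq16\cdot2^{-k/L}\,|T(x)|\qquad\text{whenever }|T(x)|<\tfrac14.
\]

\emph{Step 2: $f$ is $C^1$ near the origin.} Split $x=(y,z)$ linearly so that $Df(0)=\operatorname{diag}(A_1,A_2)$, where $A_1$ carries the eigenvalues of modulus at least one. If there are none, nothing has to be shown. In this step we use norms and constants $\theta<a<1$ with $|A_1y|\geq a|y|$ and $|A_2z|\leq\theta|z|$, and we put $|(y,z)|=\max\{|y|,|z|\}$. Fix $\varepsilon>0$ with
\[
\kappa_1:=\theta+2\varepsilon<\kappa_2:=a-\varepsilon .
\]
Compose $f-Df(0)$ with the radial retraction onto a small ball. This leaves $f$ unchanged near the origin, and so we may assume that
\[
(y^+,z^+):=f(y,z)=(A_1y+p(y,z),\,A_2z+q(y,z)),
\]
where $p$ and $q$ are globally $\varepsilon$-Lipschitz. For the difference $(\Delta y,\Delta z)$ of two points we then have
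\begin{equation}\label{eq:cone}
|\Delta z|\leq|\Delta y|\quad\Longrightarrow\quad|\Delta z^+|\leq\kappa_1|\Delta y|,\qquad|\Delta y^+|\geq\kappa_2|\Delta y| .
\end{equation}

Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. Then $g_\varphi(y)=A_1y+p(y,\varphi(y))$ is a homeomorphism with a $\kappa_2^{-1}$-Lipschitz inverse. By \eqref{eq:cone}, $f$ maps the graph of $\varphi$ onto the graph of a $1$-Lipschitz function $\varphi^+$. Comparing $f(y,z)$ with $f(y,\varphi(y))$ gives
\begin{equation}\label{eq:graph}
|y^+-g_\varphi(y)|\leq\varepsilon|z-\varphi(y)|,\qquad|z^+-\varphi^+(y^+)|\leq\kappa_1|z-\varphi(y)|.
\end{equation}
It follows that $\varphi\mapsto\varphi^+$ contracts the complete metric $\sup_{y\neq0}|\varphi(y)-\tilde\varphi(y)|/|y|$ by the factor $\kappa_1/\kappa_2$. Let $\varphi$ be its fixed point, and put $g=g_\varphi$ and $\zeta(x)=z-\varphi(y)$.

Write $f^k(x)=(y_k,z_k)$. By \eqref{eq:graph}, consecutive terms of the sequence $g^{-k}(y_k)$ differ by at most $\varepsilon\kappa_2^{-k-1}\kappa_1^k|\zeta(x)|$. So its limit $\pi(x)$ exists and is continuous, and for a constant $c_0$
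\[
\pi\circ f=g\circ\pi,\qquad|\pi(x)-y|\leq c_0|\zeta(x)|,\qquad|\zeta(f(x))|\leq\kappa_1|\zeta(x)|.
\]
Suppose that two points have the same values of $\pi$ and $\zeta$. Then $|\Delta z|\leq|\Delta y|$, and \eqref{eq:cone} gives $\kappa_2^k|\Delta y|\leq|\Delta y_k|\leq2c_0\kappa_1^k|\zeta|$ for all $k$. Hence the points coincide. The map $(\pi,\zeta)$ is thus injective. It is also proper, because $|y|\leq|\pi|+c_0|\zeta|$ and $|z|\leq|y|+|\zeta|$. Its image is therefore open and closed, and it is a change of coordinates.

The graph of $\varphi$ is invariant, so the origin is locally asymptotically stable for the homeomorphism $g$. Let $T_g$ be obtained by applying Step~1 to $g$. In the coordinates $T=(T_g\circ\pi,\zeta)$ the origin is locally exponentially stable for $f$.

\emph{Step 3: proof of (a).} Apply Lemma~\ref{lem:cells} to the cells $\{|T|<2^j\}$ for $j\leq0$ and $2^jB'$ for $j\geq1$, where $B'$ is a large open ball. We obtain coordinates $T'$ for which $|T'(x)|$ is comparable, up to constant factors, to $|T(x)|$ near zero and to $|x|$ near infinity. We work in these coordinates. The origin is still locally exponentially stable, and an estimate of the form \eqref{eq:practical} is preserved.

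Local exponential stability and \eqref{eq:ISS} give $|x(k,\xi,0)|\leq C_R\kappa^k|\xi|$ for $|\xi|\leq R$, with $\kappa$ independent of $R$. Let
\[
\omega(r)=\sup\{|x(k,\xi,u)|-|x(k,\xi,0)|:\ k\in\N,\ |\xi|\leq R,\ \nrm u\leq r\}.
\]
This function is finite and nondecreasing. The terms with $k\geq k_0$ are at most $\beta(R,k_0)+\gamma(r)$ by \eqref{eq:ISS}, and those with $k<k_0$ tend to zero uniformly as $r\to0$. Hence $\omega(r)\to0$ as $r\to0$. So $\omega$ has a majorant $\gamma_R\in\Ki$, which proves \eqref{eq:semi}.

\emph{Step 4: proof of (b).} We may use the same $\kappa$ in \eqref{eq:semi} and \eqref{eq:practical}. If $\gamma(\nrm u)\geq c$, the right-hand side of \eqref{eq:practical} is at most $C\kappa^k|\xi|+2\gamma(\nrm u)$. Otherwise let $k_0$ be the first time with $C\kappa^{k_0}|\xi|\leq c$. Then $|x(k,\xi,u)|\leq3C\kappa^{k-1}|\xi|$ for $k\leq k_0$, and $|x(k_0,\xi,u)|\leq3c$. From time $k_0$ on we apply \eqref{eq:semi} with $R=3c$. Together these bounds give expISS. The last assertion follows from Remark~\ref{rem:relation}.
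\end{proof}

\subsection{An exact criterion}

A contractive system remains stable if its state is repeatedly pushed towards the origin along rays. We now show that this kind of robustness characterizes the admissible horizons for scalar subsystems. If deadbeat states may be added, the rays can be replaced by an arbitrary continuous family of paths to the origin.

\begin{definition}
A \emph{damping} is a continuous map $H:[0,1]\times\R^n\to\R^n$ with $H(1,x)=x$ and $H(0,x)=H(s,0)=0$. It is \emph{radial} if $H(s,x)=T^{-1}(sT(x))$ for a change of coordinates $T$. System \eqref{eq:sys} \emph{tolerates $H$ with period $M$} if
\begin{equation}\label{eq:damped}
y(k+1)=H\big(s(k),x(M,y(k),\mu(k))\big),\qquad\mu(k)\in(\R^m)^M,
\end{equation}
is ISS with respect to $\mu$, with one estimate for all sequences $s:\N\to[0,1]$. Here $\mu(k)$ is a block of $M$ input values, measured by the largest of their norms.

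The \emph{$\ell$-extension} of \eqref{eq:sys} is the system on $\R^{n+\ell}$ obtained by adjoining $z(k+1)=0$ with $z\in\R^\ell$.
\end{definition}

\begin{theorem}\label{theo:criterion}
Let $n\geq2$ and $M\geq1$. The following are equivalent:
\begin{enumerate}
\item[(i)] system \eqref{eq:sys} has a scalar $M$-step certificate in some coordinates;
\item[(ii)] system \eqref{eq:sys} is $M$-contractive in some coordinates;
\item[(iii)] system \eqref{eq:sys} tolerates a radial damping with period $M$.
\end{enumerate}
The following are also equivalent:
\begin{enumerate}
\item[(iv)] for some $\ell\in\N$, the $\ell$-extension has a scalar $M$-step certificate in some coordinates;
\item[(v)] the $(n+1)$-extension is $M$-contractive in some coordinates;
\item[(vi)] system \eqref{eq:sys} tolerates some damping with period $M$.
\end{enumerate}
\end{theorem}

The equivalence of (i) and (ii) says that, up to coordinates, scalar certificates exist only for systems whose $M$-th iterate is expISS. In (vi), the maps $H(s,\cdot)$ need not be injective or form a semigroup. The coordinates in (v) are built from two shears, a device due to Klee \cite{Kle55}.

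\begin{proof}
The implications (ii)$\Rightarrow$(i) and (v)$\Rightarrow$(iv) follow from Remark~\ref{rem:relation}(ii).

(i)$\Rightarrow$(iii). We work in the coordinates of the certificate $V$. Let $P_r$ be the component of $\{V\leq r\}$ that contains the origin. It is a product of intervals, hence convex, and
\[
\{\alpha_2(|x|)\leq r\}\subset P_r\subset\{\alpha_1(|x|)\leq r\}.
\]
The points $x(M,\xi,u)$ with $\xi\in P_r$ and $\gamma(\nrm u)\leq\rho(r)$ form a connected subset of $\{V\leq\rho(r)\}$ that contains the origin. So they lie in $P_{\rho(r)}$, and so do their multiples by $s\in[0,1]$. For $H(s,x)=sx$, induction shows that the solutions of \eqref{eq:damped} satisfy $y(k)\in P_{r_k}$, where
\[
r_k=\max\{\rho^k(\alpha_2(|y(0)|)),\ \rho^{-1}(\gamma(\nrm\mu))\}.
\]
This is an ISS estimate that does not depend on $s$.

(iii)$\Rightarrow$(ii). We may assume $H(s,x)=sx$. Apply Lemma~\ref{lem:LF} to \eqref{eq:damped} with $\Lambda=4$, and put $W(y)=\max_{s\in[0,1]}V(H(s,y))$. Then $W$ is continuous, $W(0)=0$, and
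\begin{equation}\label{eq:W}
\alpha_1(|y|)\leq V(y)\leq W(y),\qquad W(x(M,\xi,u))\leq\max\{V(\xi)/\Lambda,\gamma(\nrm u)\}.
\end{equation}
The function $W$ is nondecreasing along rays. Therefore $T(y)=(W(y)+\alpha_1(|y|))\,y/|y|$ defines a change of coordinates. Since $V\leq|T|\leq2W$, we obtain \eqref{eq:contr} in these coordinates.

(iv)$\Rightarrow$(vi). By what has been shown, the extension tolerates a radial damping $\tilde H$. Let $H(s,x)$ be the $\R^n$-component of $\tilde H(s,(x,0))$. This is a damping, and the solutions of \eqref{eq:damped} are the $\R^n$-components of the solutions of the damped extension.

(vi)$\Rightarrow$(v). As above we get continuous functions $V$ and $W$ satisfying \eqref{eq:W}, now with $\Lambda=12$. Let $\vartheta(y)=\alpha_1(|y|)y/|y|$, which is a change of coordinates. Define $e:\R^n\to\R^{n+1}$ and $p:\R^{n+1}\to\R^n$ by $e(y)=(\vartheta(y),W(y))$, by $p(0,t)=0$, and by
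\[
p(\vartheta(y),t)=H(s,y),\qquad s=\min\Big\{1,\max\Big\{0,\frac{2t}{W(y)}-1\Big\}\Big\},\qquad y\neq0 .
\]
The map $p$ is continuous because $H(s,y)\to0$ uniformly in $s$ as $y\to0$. If $s>0$, then $W(y)<2t$. Hence
\[
p(e(y))=y,\qquad|e(y)|\leq2W(y),\qquad V(p(w))\leq2|w| .
\]
For $(x,z)\in\R^n\times\R^{n+1}$ put $w=z+e(x)$ and $v=x-p(w)$. The map $(x,z)\mapsto(v,w)$ is a composition of two shears, and it sends $(y,0)$ to $(0,e(y))$. The continuous function
\[
\omega(r,w)=r+\max_{|v'|\leq r}V(p(w)+v')-V(p(w))
\]
is of class $\Ki$ in $r$ for each $w$. Thus
\[
T(x,z)=\big(\omega(|v|,w)\,v/|v|,\ w\big),
\]
with first component zero for $v=0$, is a change of coordinates of $\R^{2n+1}$. It satisfies
\[
|T(y,0)|\leq2W(y),\qquad V(x)\leq V(p(w))+\omega(|v|,w)\leq3|T(x,z)| .
\]
After $M$ steps the extension has moved from $(\xi,z)$ to $(x(M,\xi,u),0)$. By \eqref{eq:W},
\[
|T(x(M,\xi,u),0)|\leq\max\{\tfrac12|T(\xi,z)|,2\gamma(\nrm u)\}.\qedhere
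\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Obstruction in Dimensions Three and Higher}\label{sec:obstruction}

We now show that Theorem~\ref{theo:plane} fails for every $n\geq3$, and that the restriction to bounded sets in Theorem~\ref{theo:bounded}(a) is needed.

\begin{theorem}\label{theo:main}
Let $n\geq3$. In each of the following cases there is a $C^\infty$ map $G:\R^n\times\R^{n+1}\to\R^n$ such that every $G(\cdot,\mu)$ is a diffeomorphism, $G(x,0)=x/2$, and the stated properties hold.
\begin{enumerate}
\item[(a)] Given an integer $M_0\geq1$, we have $M^*(G)=M_0$ and
\[
|x(k,\xi,u)|\leq2^{M_0-1/2}\,2^{-k}|\xi|\qquad\text{for all }k,\xi,u.
\]
\item[(b)] Given a nondecreasing unbounded function $C:\R_+\to[2,\infty)$, we have $M^*(G)=\infty$ and
\[
|x(k,\xi,u)|\leq C(|\xi|)\,2^{-k}|\xi|\qquad\text{for all }k,\xi,u.
\]
In particular, the system is ISS, but it is not expISS in any coordinates.
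\end{enumerate}
In both cases the following holds for every $M<M^*(G)$. The system tolerates no damping with period $M$, and every $M$-step ISS Lyapunov function $V$ satisfies
\begin{equation}\label{eq:betti}
\dim H_1(\{x:V(x)>r\})\to\infty\qquad\text{as }r\to\infty .
\end{equation}
\end{theorem}

In case (a), $M_0$ is the first time at which the exponential estimate guarantees a decrease of the norm. This is the horizon used in the proof of \cite[Theorem~4.6]{GW16}. So no choice of coordinates, decomposition, functions $V_i$ and nonlinear gains can improve on that horizon in general.

We first prove two topological lemmas, then construct $G$, and then prove the theorem.

\subsection{Cages and product sets}

Let $A\subset\R^n$ be a body, $n\geq3$. Removing an open collar of $\partial A$ from $A$ leaves a smaller copy $Z$ of $A$, which we call the \emph{core}. Let the \emph{door} $D\subset\partial A$ be the interior of a smoothly embedded closed $(n-1)$-disc. We call $K=\partial A\setminus D$ the \emph{cage}. Core and cage are disjoint, compact and connected.

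\begin{lemma}\label{lem:cage}
The core $Z$ is a retract of $\R^n\setminus K$. If $H_1(A)\neq0$, then $K$ is not contractible in $\R^n\setminus Z$.
\end{lemma}

\begin{proof}
Put $E=\R^n\setminus\inte A$. The sets $A\setminus K$ and $E\setminus K$ are closed in $\R^n\setminus K$, cover it, and intersect in $D$. As $D$ is homeomorphic to $\R^{n-1}$, Tietze's theorem gives a retraction $E\setminus K\to D$. Extend it by the identity on $A\setminus K$ and compose with the retraction $A\to Z$ along the collar. This proves the first assertion.

Consider the maps induced by inclusion,
\[
H_{n-2}(K)\to H_{n-2}(\partial A)\to H_{n-2}(E)\to H_{n-2}(\R^n\setminus Z).
\]
The first is onto, since $\partial A$ arises from $K$ by attaching an $(n-1)$-disc. The second is onto by the Mayer--Vietoris sequence of $\R^n=A\cup E$. The third is induced by a homotopy equivalence. By Alexander duality the last group is isomorphic to $H^1(Z)\neq0$. So the composition is nonzero, and $n-2\geq1$.
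\end{proof}

\begin{lemma}\label{lem:product}
Let $Y_1\subset\R^{n_1}$ and $Y_2\subset\R^{n_2}$ be compact, with $n_1,n_2\geq1$. If a connected manifold $Z$, possibly with boundary, is a retract of $X=\R^{n_1+n_2}\setminus(Y_1\times Y_2)$, then its fundamental group is free.
\end{lemma}

\begin{proof}
The open sets $X_i=\{(x_1,x_2):x_i\notin Y_i\}$, $i=1,2$, cover $X$. Fix $a_i\notin Y_i$. Moving first $x_2$ linearly to $a_2$ and then $x_1$ linearly to $a_1$ contracts $X_1$ in $X$. The same holds for $X_2$ by symmetry. Composing with the retraction, we see that $Z\cap X_1$ and $Z\cap X_2$ are contractible in $Z$.

The conclusion is now a classical fact about spaces covered by two such sets, see \cite{Fox41}. Indeed, form the graph whose vertices are the components of $Z\cap X_1$ and of $Z\cap X_2$, and whose edges are the components of their intersection. By van Kampen's theorem, $\pi_1(Z)$ maps onto the fundamental group of this graph, which is free. The kernel is normally generated by loops lying in one of the two sets, and these loops are trivial in $Z$.
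\end{proof}

We need bodies whose fundamental group is not free. Remove from $S^3=\R^3\cup\{\infty\}$ an open tubular neighborhood of a trefoil knot through $\infty$. What remains is a body in $\R^3$ with fundamental group $\langle a,b\mid a^2=b^3\rangle$. This group is nonabelian and has a nontrivial center, so it is not free. The product with $[0,1]^{n-3}$, with rounded corners, is a body $A_1\subset\R^n$. For $j\geq1$ let $A_j$ be the boundary connected sum of $j$ copies of $A_1$, formed in $\R^n$ by joining disjoint copies with thin tubes. Its fundamental group is the free product of $j$ trefoil groups. Since subgroups of free groups are free,
\begin{equation}\label{eq:bodies}
\pi_1(A_j)\text{ is not free},\qquad\dim H_1(A_j)=j .
\end{equation}

\subsection{Construction of the system}\label{subsec:construction}

Define nonnegative integers $d_j$, $j\geq1$, by
\begin{equation}\label{eq:dj}
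d_j=M_0-1\quad\text{in case (a)},\qquad d_j=\big\lfloor\log_2C(2^{(j-1)/10})\big\rfloor-1\quad\text{in case (b)}.
\end{equation}

\emph{The chain.} Let $\sigma:\R^{n-1}\to S^{n-1}$ be the inverse stereographic projection. The map $(y,t)\mapsto2^t\sigma(y)$ is a diffeomorphism from $\R^{n-1}\times\R$ onto an open cone in $\R^n$. In this chart, multiplication by $2$ is translation by the vertical unit vector $e_t$. We begin in the chart.

By an invertible affine map, place $A_j$ in the region
\[
j\leq y_1\leq j+\tfrac12,\qquad\tfrac j{10}\leq t\leq\tfrac{j+1}{10},
\]
so that it contains a point $p_j^-$ with $y_1=j$ and a point $p_j^+$ with $y_1=j+\frac12$. Both points lie on $\partial A_j$. Choose a door that contains $p_j^+$ but not $p_j^-$. Let $Z_j$ and $K_j$ be the core and the cage of $A_j$. We define $R_j$ as the union of four sets:
\begin{itemize}
\item the core $Z_j$;
\item the fiber of the collar that joins $Z_j$ to $p_j^+$;
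\item the straight segment from $p_j^+$ to $p_{j+1}^-+d_je_t$;
\item the raised cage $K_{j+1}+d_je_t$.
\end{itemize}
The set $R_j$ is compact and connected.

The sets $R_j+ie_t$ with $j\geq1$ and $i\in\Z$ are pairwise disjoint. To see this, consider first a slab $j\leq y_1\leq j+\frac12$. The integer translates of $A_j$ in this slab are disjoint, and in each of them the cage misses the core and the collar fiber through the door. An open slab $j+\frac12<y_1<j+1$ contains only the translates of one segment. These are disjoint because the segment is a graph over the $y_1$-axis.

The family of these sets is also locally finite in the chart. Choose $\delta_j\in(0,\frac1{10})$ smaller than half the distance from $R_j$ to the union of all other members. Let $Q_j$ be the open $\delta_j$-neighborhood of $R_j$.

We transfer all sets to $\R^n$ and keep their names. The sets $Q_j$ are open and connected, and they have the following properties:
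\begin{align}
&\text{the sets }2^iQ_j,\ i\in\Z,\ j\geq1,\text{ are pairwise disjoint};\label{eq:Q1}\\
&Z_j\subset Q_j\quad\text{and}\quad L_j:=2^{d_j}K_{j+1}\subset Q_j;\label{eq:Q2}\\
&2^{(j-1)/10}\leq|x|\leq2^{d_j+1/2}\,2^{(j-1)/10}\quad\text{for all }x\in Q_j.\label{eq:Q3}
\end{align}

\emph{The dynamics.} Fix $j$. Choose $\varepsilon\in(0,1)$ and a smooth function $\chi$ with compact support in $Q_j$ that equals one on the $\varepsilon$-neighborhood of $L_j$. For $v\in\R^n$ let $\psi_v$ be the time-one map of the vector field $\chi(x)v$.

Since $Q_j$ is connected, any of its points can be moved to any other by a smooth isotopy with compact support in $Q_j$, see \cite[\S4]{Mil65}. By compactness of $Z_j\times L_j$, finitely many of these isotopies suffice to bring any $x\in Z_j$ to a distance less than $\varepsilon$ from any $x'\in L_j$. Run through each of them forwards and backwards, one after another, as $a$ increases from $0$ to $1$. After a smooth reparametrization we obtain a smooth family of diffeomorphisms $\phi_a$, $a\in\R$, with $\phi_0=\id$, all supported in one compact subset of $Q_j$.

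For $\mu=(a,v)\in\R\times\R^n$ and $x\in Q_j$ put $h(x,\mu)=\psi_v(\phi_a(x))$. If $x'\in L_j$ and $v=x'-\phi_a(x)$ has norm less than $\varepsilon$, then $h(x,(a,v))=x'$. Hence
\begin{equation}\label{eq:transitive}
\text{for all }x\in Z_j,\ x'\in L_j\text{ there is a $\mu$ with $|\mu|\leq2$ and }h(x,\mu)=x'.
\end{equation}
Do this for every $j$, put $h(x,\mu)=x$ outside $\bigcup_jQ_j$, and define
\begin{equation}\label{eq:G}
G(x,\mu)=\tfrac12\,h(x,\mu).
\end{equation}
By \eqref{eq:Q3}, a bounded set meets only finitely many $Q_j$. So $G$ is smooth, every $G(\cdot,\mu)$ is a diffeomorphism, and $G(x,0)=x/2$.

The next lemma says that a single point of one core can be steered to every point of the next cage, at a time that is a multiple of $M$.

\begin{lemma}\label{lem:forcing}
Let $1\leq M\leq d_j$ and $\xi\in2^iZ_j$ with $i\geq0$. There are an integer $i'\geq0$ and a positive multiple $k$ of $M$ such that every point of $2^{i'}K_{j+1}$ equals $x(k,\xi,u)$ for some $u$ with $\nrm u\leq2$.
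\end{lemma}

\begin{proof}
After $i$ steps with zero input the state is in $Z_j$. By \eqref{eq:transitive}, one more step reaches any point of $2^{d_j-1}K_{j+1}$. Now apply the zero input for $l$ steps, where $l\in\{0,\ldots,M-1\}$ is chosen so that $M$ divides $k=i+1+l$. This proves the claim with $i'=d_j-1-l\geq d_j-M\geq0$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
We take $G$ from \eqref{eq:G}.

\emph{Stability.} If $\xi$ lies in none of the sets $2^iQ_j$ with $i\geq0$, then $x(k,\xi,u)=2^{-k}\xi$. Now let $\xi\in2^iQ_j$ with $i\geq0$. By \eqref{eq:Q1}, the maps $h(\cdot,\mu)$ preserve each of the sets $2^lQ_j$, $l\in\Z$. Hence $2^kx(k,\xi,u)\in2^iQ_j$ for all $k$ and $u$. By \eqref{eq:Q3},
\[
|x(k,\xi,u)|\leq2^{d_j+1/2}\,2^{-k}|\xi|\qquad\text{and}\qquad|\xi|\geq2^{(j-1)/10}.
\]
With \eqref{eq:dj} this gives the estimates in (a) and (b). In case (a), Remark~\ref{rem:relation} shows that $M^*(G)\leq M_0$.

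For the rest of the proof let $M<M_0$ in case (a), and let $M$ be arbitrary in case (b). Take any $j_0$ such that $d_j\geq M$ for all $j\geq j_0$. All large $j_0$ have this property.

\emph{Sublevel sets.} Let $V$ be an $M$-step ISS Lyapunov function. Let $r\geq\gamma(2)$ be so large that $S=\{V\leq r\}$ contains $Z_{j_0}$. The set $S$ is bounded, and by \eqref{eq:LF} it is invariant under $M$ steps with $\nrm u\leq2$. We claim that there are $j>j_0$ and $i\geq0$ with
\begin{equation}\label{eq:stuck}
2^iK_j\subset S\qquad\text{and}\qquad 2^iZ_j\cap S=\emptyset .
\end{equation}
Suppose not. If $S$ meets $2^iZ_j$ with $i\geq0$ and $j\geq j_0$, then it contains $2^{i'}K_{j+1}$ by Lemma~\ref{lem:forcing}. As \eqref{eq:stuck} fails, it also meets $2^{i'}Z_{j+1}$. By induction, starting from $Z_{j_0}$, and by \eqref{eq:Q2} and \eqref{eq:Q3}, the set $S$ contains points of norm at least $2^{(j-1)/10}$ for every $j\geq j_0$. This contradiction proves the claim.

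By \eqref{eq:stuck} and Lemma~\ref{lem:cage}, $2^iZ_j$ is a retract of $\{V>r\}$. So $\dim H_1(\{V>r\})\geq j>j_0$ by \eqref{eq:bodies}. Since $j_0$ can be arbitrarily large, \eqref{eq:betti} follows.

\emph{Certificates.} Suppose that $\tilde V$ is an $M$-step certificate in the coordinates given by $T$. Then $V=\tilde V\circ T$ is an $M$-step ISS Lyapunov function for $G$, and \eqref{eq:stuck} holds for one of its sublevel sets $S$. Grouping the subsystems $2,\ldots,N$ together, we see from \eqref{eq:sep} that $T(S)$ is a product set in $\R^{n_1}\times\R^{n-n_1}$. Let $Y_1$ and $Y_2$ be the two projections of the compact set $T(2^iK_j)$. Then
\[
T(2^iK_j)\subset Y_1\times Y_2\subset T(S).
\]
By \eqref{eq:stuck} and Lemma~\ref{lem:cage}, $T(2^iZ_j)$ is a retract of $\R^n\setminus(Y_1\times Y_2)$. Its fundamental group is free by Lemma~\ref{lem:product}, which contradicts \eqref{eq:bodies}. Hence $M^*(G)=M_0$ in case (a) and $M^*(G)=\infty$ in case (b). In the latter case Remark~\ref{rem:relation} excludes expISS in all coordinates.

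\emph{Dampings.} Suppose that a damping $H$ is tolerated with period $M$. Let $S$ be the set of all states on solutions of \eqref{eq:damped} that start in $Z_{j_0}$ and have inputs of norm at most $2$. This set is bounded. Assume that it meets $2^iZ_j$ with $i\geq0$ and $j\geq j_0$. Apply Lemma~\ref{lem:forcing}, choosing $s=1$ in all periods but the last. This shows that $S$ contains $H([0,1]\times2^{i'}K_{j+1})$. Since $H$ contracts the cage to a point, this set meets $2^{i'}Z_{j+1}$ by Lemma~\ref{lem:cage}. By induction $S$ is unbounded, a contradiction.
\end{proof}

By Theorem~\ref{theo:criterion}, adding deadbeat states does not produce a scalar certificate for the excluded horizons. Property \eqref{eq:betti} also rules out many classes of Lyapunov functions that are not separable.

\begin{corollary}\label{cor:tame}
Let $G$ be as in Theorem~\ref{theo:main} and $M<M^*(G)$. In no coordinates does the system have an $M$-step ISS Lyapunov function that is semialgebraic or, more generally, definable in an o-minimal expansion of the real field.
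\end{corollary}

\begin{proof}
For a definable $V$, the sets $\{V>r\}$ fall into finitely many homeomorphism types, each with finite-dimensional homology. This follows from the triangulation and triviality theorems \cite[Chapters~8 and~9]{vdD98}. It contradicts \eqref{eq:betti}, which does not depend on the coordinates.
\end{proof}

\begin{remark}
(i) The construction gives nothing for $n=2$, because every planar body is a disc.

(ii) The input is essential. If $f$ is a homeomorphism with a globally asymptotically stable origin, then Step~1 in the proof of Theorem~\ref{theo:bounded} works with $U_j=f^{-Lj}(B)$ for all $j\in\Z$. It gives coordinates in which $f$ is globally exponentially stable.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example}\label{sec:example}

The systems of Theorem~\ref{theo:main} are period maps of differential equations. We use this to show that time invariance is essential in the theorem of \cite{GSW99}.

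Let $n\geq3$ and let $h$ be the map of Section~\ref{subsec:construction} in case (b). For each $\mu$, the isotopy $\theta\mapsto h(\cdot,\theta\mu)$ is generated by the smooth vector field $X$ defined by
\[
X\big(\theta,h(x,\theta\mu),\mu\big)=\tfrac{\partial}{\partial\theta}h(x,\theta\mu).
\]
It vanishes outside fixed compact subsets of the sets $Q_j$. Choose a smooth function $\theta:[0,1]\to[0,1]$ that is zero near $0$ and one on $[\frac12,1]$. Choose a smooth function $b\geq0$ with support in $(\frac12,1)$ and integral $\ln2$. Consider
\begin{equation}\label{eq:ode}
\dot x=\theta'(\tau)\,X(\theta(\tau),x,u)-b(\tau)\,x,\qquad \tau\in[0,1],
\end{equation}
and extend the right-hand side $1$-periodically in the time $\tau$. The extension is smooth.

Let $u$ be measurable and bounded. In the first half of each period, a solution stays in its set $Q_j$, or is constant if it lies in none. In the second half, it is multiplied by a factor that decreases from $1$ to $\frac12$. An interval $[\tau_0,\tau]$ contains at least $\tau-\tau_0-2$ complete second halves. The stability argument in the proof of Theorem~\ref{theo:main} therefore gives
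\[
|x(\tau)|\leq4\,C(|x(\tau_0)|)\,2^{-(\tau-\tau_0)}\,|x(\tau_0)|,\qquad\tau\geq\tau_0 .
\]
So \eqref{eq:ode} is ISS, uniformly in the initial time.

For inputs that are constant on each period, the states at integer times obey \eqref{eq:sys} with $G$ from \eqref{eq:G}. Suppose that a $1$-periodic family of changes of coordinates $T_\tau$ made \eqref{eq:ode} exponentially ISS. Then $G$ would be expISS in the coordinates $T_0$. By Theorem~\ref{theo:main}(b), no such family exists.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

For continuous invertible systems, the relaxed small-gain conditions are necessary for ISS up to coordinates in dimension two and in no higher dimension. For $n\geq3$ the intrinsic horizon is an invariant under changes of coordinates that takes every value in $\{1,2,\ldots,\infty\}$. For differentiable ISS systems, exponential estimates can always be recovered on bounded sets. For scalar subsystems, the admissible horizons are characterized by robustness under damping.

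Two questions are left open. Our examples are smooth but not polynomial, and we do not know whether a polynomial ISS system can have an infinite intrinsic horizon. Nor do we know whether sum-separable ISS Lyapunov functions always exist in suitable coordinates. Lemma~\ref{lem:product} does not apply to them, and Corollary~\ref{cor:tame} excludes only the definable ones.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Auxiliary lemmas}

\subsection{A converse Lyapunov lemma}

The following is the converse theorem of \cite{JW01} with an additional parameter and a linear decay rate. The proof uses the standard stability margin argument.

\begin{lemma}\label{lem:LF}
Let $F:\R^n\times\R^l\times[0,1]\to\R^n$ be continuous. Let $x(k+1)=F(x(k),u(k),s(k))$ be ISS with respect to $u$, with one estimate for all $s:\N\to[0,1]$. For every $\Lambda>1$ there are a continuous, proper and positive definite $V$ and a $\gamma\in\Ki$ with
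\[
V(F(\xi,\mu,s))\leq\max\{V(\xi)/\Lambda,\gamma(|\mu|)\}\qquad\text{for all }\xi,\mu,s.
\]
\end{lemma}

\begin{proof}
By causality there are $\beta\in\KL$ and $\gamma_0\in\Ki$ with
\[
|x(k)|\leq\max\Big\{\beta(|\xi|,k),\ \max_{i<k}\gamma_0(|u(i)|)\Big\}.
\]
Put $\varphi(r)=\gamma_0^{-1}(r/2)$, and call a solution admissible if $|u(k)|\leq\varphi(|x(k)|)$ for all $k$. By induction, admissible solutions satisfy $|x(k)|\leq b_0:=\beta(|\xi|,0)$. Let $b(i)=\sup_{k\geq i}|x(k)|$. Restarting the estimate at time $i$ gives $b(i+k)\leq\max\{\beta(b_0,k),b(i)/2\}$. Hence $b(k^2)\leq\max\{\beta(b_0,k),2^{-k}b_0\}$. So there is a $\tilde\beta\in\KL$ with $|x(k)|\leq\tilde\beta(|\xi|,k)$ for all admissible solutions.

By \cite[Proposition~7]{Son98}, every $\KL$-function is bounded by one of the form $\theta_1(\theta_2(r)e^{-k})$ with $\theta_1,\theta_2\in\Ki$. Taking powers, we find $\alpha_1,\alpha_2\in\Ki$ with $\alpha_1(\tilde\beta(r,k))\leq\Lambda^{-2k}\alpha_2(r)$.

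Let $v_k(\xi)$ be the maximum of $\Lambda^k\alpha_1(|x(k)|)$ over the admissible solutions starting in $\xi$. Writing $u(i)=\varphi(|x(i)|)\nu(i)$ with $|\nu(i)|\leq1$, we see that this is the maximum of a continuous function over a fixed compact set. So $v_k$ is continuous, and $v_k(\xi)\leq\Lambda^{-k}\alpha_2(|\xi|)$. Therefore $V=\sup_kv_k$ is continuous and satisfies \eqref{eq:proper}.

If $|\mu|\leq\varphi(|\xi|)$, then $v_k(F(\xi,\mu,s))\leq v_{k+1}(\xi)/\Lambda$ for all $k$, and so $V(F(\xi,\mu,s))\leq V(\xi)/\Lambda$. Otherwise,
\[
V(F(\xi,\mu,s))\leq\alpha_2\big(\max\{\beta(\varphi^{-1}(|\mu|),1),\gamma_0(|\mu|)\}\big)=:\gamma(|\mu|).\qedhere
\]
\end{proof}

\subsection{Coordinates adapted to a sequence of cells}

The next lemma adapts Brown's proof that an increasing union of open cells is an open cell \cite{Bro61}. It only asks for balls that lie between consecutive cells, and for this reason it needs no restriction on the dimension.

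\begin{lemma}\label{lem:cells}
Let $U_j\subset\R^n$, $j\in\Z$, be bounded cells with $\overline{U_j}\subset U_{j+1}$, $\bigcap_jU_j=\{0\}$ and $\bigcup_jU_j=\R^n$. Then there is a change of coordinates $T$ with
\[
U_j\subset\{x:|T(x)|<2^j\}\subset U_{j+1}\qquad\text{for all }j\in\Z .
\]
\end{lemma}

\begin{proof}
Let $B_j$ be the open ball of radius $2^j$ about the origin. We construct $\phi=T^{-1}$ such that, for all $j$,
\begin{equation}\label{eq:interlace}
\overline{U_j}\subset\phi(B_j),\qquad\phi(\overline{B_j})\subset U_{j+1}.
\end{equation}
We use the following \emph{stretching}. Let $U$ be a cell containing the origin, $O$ a neighborhood of the origin and $Y\subset U$ compact. Then there is a homeomorphism $b$ of $\R^n$ with $b(O)\supset Y$ that is the identity near the origin and outside a compact subset of $U$. It is given by a radial map in a chart $U\cong\R^n$ centered at the origin.

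A linear contraction that takes $\overline{B_0}$ into $U_1$, followed by a stretching in $U_1$, gives a change of coordinates $\phi_0$ that satisfies \eqref{eq:interlace} for $j=0$.

\emph{Inward induction.} Let $j\leq0$, and let $\phi_j$ satisfy \eqref{eq:interlace} for the indices $j,\ldots,0$. Choose a radial homeomorphism $a$, equal to the identity outside $B_j$, with $\phi_j(a(\overline{B_{j-1}}))\subset U_j$. Choose a stretching $b$ in $U_j$ such that $\phi_{j-1}=b\circ\phi_j\circ a$ satisfies $\phi_{j-1}(B_{j-1})\supset\overline{U_{j-1}}$. Since $U_j\subset\phi_j(B_j)$, the maps $\phi_{j-1}$ and $\phi_j$ agree outside $B_j$. So $\phi_{j-1}$ satisfies \eqref{eq:interlace} for $j-1,\ldots,0$.

By compactness, the diameter of $U_j$ tends to zero as $j\to-\infty$. Hence the maps $\phi_j$ converge to a continuous bijection $\psi_0$ that fixes the origin and satisfies \eqref{eq:interlace} for all $j\leq0$.

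\emph{Outward induction.} Let $j\geq0$, and let the change of coordinates $\psi_j$ satisfy \eqref{eq:interlace} for all indices up to $j$. After composing with a radial homeomorphism that fixes $\overline{B_j}$ pointwise, we may assume that $\psi_j(\overline{B_{j+1}})\subset U_{j+1}$. Put $O=\psi_j(B_{j+1})$.

Choose a stretching $b$ in $U_{j+2}$ with $b(O)\supset\overline{U_{j+1}}$. It is the identity on a neighborhood $O'$ of the origin. Choose a homeomorphism $a$, radial in the chart $\psi_j$ and equal to the identity outside $O$, that maps $\psi_j(\overline{B_j})$ into $O'$. Then
\[
\psi_{j+1}=a^{-1}\circ b\circ a\circ\psi_j
\]
agrees with $\psi_j$ on $\overline{B_j}$. Since $a$ preserves $O$ and every set containing $O$, we have $\psi_{j+1}(B_{j+1})=a^{-1}(b(O))\supset\overline{U_{j+1}}$. Since $a$ and $b$ preserve $U_{j+2}$, we also have $\psi_{j+1}(\overline{B_{j+1}})\subset U_{j+2}$.

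The maps $\psi_j$ are eventually constant on every bounded set. Their limit $\phi$ is continuous and injective and satisfies \eqref{eq:interlace} for all $j$. It is onto because the sets $U_j$ cover $\R^n$.
\end{proof}

\end{document}
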